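# Plateau Steering: Solving the MAP LP Relaxation by Exact Max-Product Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergent max-product algorithms perform exact block coordinate descent (BCD) on a non-smooth dual, and they can stall above the LP optimum. The usual remedies change the objective or give up exact BCD. We show that neither is necessary: the choice among the minimizers of each block is enough to solve the LP. Take the standard dual of a connected pairwise MRF with at least three labels per variable and no separable edge, and update the blocks of max-sum diffusion or MPLP in any fixed cyclic order. We prove that (a) almost every initialization can be steered to the exact LP optimum in finitely many sweeps, as a consequence of a complete description of the reachable states, and (b) an explicit deterministic rule comes within $\varepsilon$ of the optimum in $O(1/\varepsilon^2)$ sweeps, with polynomial dependence on the model size. Finite reachability and the $O(1/\varepsilon^2)$ rate extend to decompositions with tree and cycle subproblems. The reachability theorem fails for label-independent allocation weights, and it also fails for the larger blocks used by TRW-S.

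## 1. Introduction

MAP inference in Markov random fields is commonly approached through the dual of a linear programming (LP) relaxation. Max-sum diffusion (MSD) (Werner, 2007), MPLP (Globerson & Jaakkola, 2007) and TRW-S (Kolmogorov, 2006) minimize this dual exactly over one block of messages at a time. They can stop at suboptimal states, characterized by *weak tree agreement* (WTA). Methods with a general guarantee of optimality use subgradients (Komodakis et al., 2011), smoothing (Johnson et al., 2007; Savchynskyy et al., 2012) or global descent directions (Schwing et al., 2012).

Wang & Koller (2013) unified the exact methods as subproblem-tree calibration (STC) and isolated two design choices: which block to update, and which point to take on the *plateau* of block minimizers. In their experiments both affected the final bound. They left open how to make these choices adaptively, and how much could be gained by doing so.

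Later work improved the plateau choice empirically (Tourani et al., 2018; 2020). Werner et al. (2020) showed that a choice in the relative interior of the plateau stalls only where every choice would stall. Voráček & Werner (2024) proved that MSD converges to a fixed point. To our knowledge, guarantees of reaching the LP optimum by exact BCD have been confined to classes whose fixed points are all optimal, such as binary pairwise or submodular models (Kolmogorov & Wainwright, 2005; Werner, 2007; Dlask & Werner, 2020).

We show that suboptimal fixed points can be avoided even when they exist. An available decrease of the dual need not be taken at once. It can be kept in reserve, carried around the graph by steps that leave the dual unchanged, and spent on moves that would otherwise go uphill. Under the conditions in the abstract, this gives the following results.

1. Among states with zero unary subproblems, a state that violates WTA can reach **every** state of lower dual value (Theorem 1). In particular, the dual can be held constant and then dropped to the LP optimum in a single step.
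2. An explicit rule, which does not know the optimum, converges to it at a polynomial rate (Theorem 2). Every step exactly minimizes the unsmoothed dual over an MSD block, in the prescribed order.
3. Larger blocks can be less powerful. On a four-node model, node-adjacent blocks are trapped from an open set of starts, whatever the order and plateau choices (Proposition 9).

## 2. Background

### 2.1. MAP inference and dual decomposition

We maximize a real-valued function $\Theta(\mathbf x)$ over finitely many discrete variables. A *two-layer decomposition* has subproblems of two kinds, *factors* $f$ and *hubs* $\varphi$, whose initial potentials sum to $\Theta$. A *link* $(f,\varphi)$ joins a hub to a factor whose scope contains the hub's scope. Every hub has at least one link, and it is *inner* if it has at least two. A *label* of a hub is an assignment to its scope.

Each link carries a message $\delta_{f\varphi}$, a real function of the hub's label. The potentials and the dual objective are

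$$\Theta^f=\Theta^f_0+\sum_\varphi\delta_{f\varphi},\qquad \Theta^\varphi=\Theta^\varphi_0-\sum_f\delta_{f\varphi},\qquad \mathcal D=\sum_c\max\Theta^c, \tag{1}$$

where $c$ ranges over all subproblems. The function $\mathcal D$ is convex and piecewise linear. Its minimum $\mathcal D^*$ is attained and is the value of the LP relaxation.

For a pairwise MRF on a simple graph $G$, the *standard dual* has the nodes as hubs and the edges as factors. This is the Bethe cluster graph, and its LP is the local polytope relaxation.

We write $h$ for the number of hubs and $N$ for the number of scalar message entries. Each hub has at most $k$ labels and at most $\Delta$ links.

### 2.2. Slacks and weak tree agreement

Additive constants in the potentials play no role, so we use the *slacks* $s^c=\max\Theta^c-\Theta^c$. Each slack is nonnegative and has a zero. A *state* $s$ is the family of slacks given by some messages. It determines the dual value through

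$$\sum_c s^c(\mathbf x|_c)=\mathcal D(s)-\Theta(\mathbf x)\qquad\text{for all }\mathbf x. \tag{2}$$

A hub is *empty* if its slack is identically zero. In a *rest state* all hubs are empty. Absorbing each hub's potential into a linked factor gives a rest state without increasing $\mathcal D$, so an optimal rest state exists.

The *content* of $f$ at $\varphi$, and the *total* at $\varphi$, are

$$m_{f\varphi}(a)=\min\{s^f(x):x_\varphi=a\},\qquad V_\varphi=\sum_f m_{f\varphi}.$$

**Definition 1 (WTA).** *A state satisfies weak tree agreement if there are nonempty sets $OPT(c)$ of zeros of $s^c$ such that $OPT(f)$ projects onto $OPT(\varphi)$ for every link $(f,\varphi)$.*

A *subproblem tree* has distinct subproblems as nodes, and each of its edges carries a message on a hub shared by its two ends. An *exact step* on the tree minimizes $\mathcal D$ over these messages. The following fact is known (Kolmogorov, 2006; Werner et al., 2020).

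**Proposition 1.** *If a state satisfies WTA, any exact step on a subproblem tree preserves both WTA and the dual value.*

Proofs of this and all later statements are in the Appendix.

## 3. The Steering Framework

### 3.1. Label-wise allocation weights

Our blocks are those of MSD: the message on one link $(f,\varphi)$. Put $M=m_{f\varphi}+s^\varphi$ and $g=\min_a M(a)$. Given a weight $\lambda(a)\in[0,1]$ for each label, the *link step* is

$$s^\varphi\leftarrow\lambda\,(M-g),\qquad s^f\leftarrow s^f-m_{f\varphi}+(1-\lambda)(M-g), \tag{3}$$

with products taken label by label.

**Proposition 2 (Plateau).** *The states given by (3) are exactly the minimizers of $\mathcal D$ over $\delta_{f\varphi}$. The step decreases $\mathcal D$ by $g$.*

MSD takes $\lambda\equiv\frac12$, and STC on a two-node tree takes an arbitrary constant $\lambda$. We call a step a *descent* if $g>0$.

Fix any order of the links. A *sweep* performs one step on each link in that order. We say that $s$ can be *steered* to $s'$ if some choice of weights takes $s$ to $s'$ in finitely many sweeps. The weights are the only choice we make.

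### 3.2. Characterization of the reachable states

We need a mild condition saying that the parts of the model interact.

**Definition 2 (Passage).** *Let $f$ be linked to hubs $\varphi$ and $\psi$. The triple $(\varphi,f,\psi)$ is a passage of width at least $\gamma$ if:*

1. *some factor is linked to $\varphi$ but not to $\psi$, and some factor is linked to $\psi$ but not to $\varphi$;*
2. *for every choice of messages, the table $\min\{s^f(x):x_\varphi=a,\ x_\psi=b\}$ has an entry at least $\gamma$, where $\min\emptyset=\infty$.*

**Definition 3 ($\gamma$-connected).** *For $\gamma>0$, a decomposition is $\gamma$-connected if every inner hub has at least three labels, and any two inner hubs are joined by a chain of passages of width at least $\gamma$.*

An edge potential is *separable* if it is a sum of two unary functions.

**Proposition 3.** *Let $G$ be connected, with at least three labels per variable and no separable edge potential. Then the standard dual is $\gamma$-connected for*

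$$\gamma=\tfrac12\min_{ij}\ \max_{a,a',b,b'}\big|\theta_{ij}(a,b)+\theta_{ij}(a',b')-\theta_{ij}(a,b')-\theta_{ij}(a',b)\big|.$$

Every pairwise MRF reduces to this case without changing its LP value. We absorb separable edges into the unary potentials, duplicate labels where a variable has fewer than three, and treat each component separately.

**Theorem 1 (Reachable states).** *Let the decomposition be $\gamma$-connected, and let $s$ be a rest state that violates WTA. For any fixed order of the links, $s$ can be steered to a rest state $s'$ if and only if*

- *$\mathcal D(s')<\mathcal D(s)$, or*
- *$\mathcal D(s')=\mathcal D(s)$ and $s'$ violates WTA.*

*In the first case a single descent suffices.*

Together with Proposition 1, this shows that a suboptimal rest state can be steered to the LP optimum exactly when it does not already satisfy WTA. Closeness to a suboptimal fixed point is no obstacle.

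**Corollary 1.** *For a $\gamma$-connected decomposition, all initial messages outside a finite union of hyperplanes can be steered to $\mathcal D^*$.*

The potentials here need not be generic, and the LP need not be tight or have a unique solution.

### 3.3. Keeping a decrease in reserve

The proof rests on three operations.

**Definition 4 (Local equivalence).** *For rest states $s,r$ and an inner hub $\varphi$, write $s\sim_\varphi r$ if $s^f-r^f$ is a function of $x_\varphi$ for every factor linked to $\varphi$, and is zero for all other factors.*

This is an equivalence relation. By (2), the totals of $s$ and $r$ at $\varphi$ differ by the constant $E=\mathcal D(s)-\mathcal D(r)$. When $E\ge0$, we regard the actual state $s$ as a *ledger* $r$ together with a *reserve* $E$ held at $\varphi$.

**Proposition 4 (Redistribution).** *Let $\varphi$ have at least three labels. If $s\sim_\varphi s'$ and $\mathcal D(s')\le\mathcal D(s)$, then $s$ can be steered to $s'$ in $O(k\Delta)$ sweeps with at most one descent.*

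**Proposition 5 (Crossing).** *Let $(\varphi,f,\psi)$ be a passage of width at least $\gamma$ whose hubs have at least three labels. Let $s\sim_\varphi r$ and $E=\mathcal D(s)-\mathcal D(r)\ge0$. Then $s$ can be steered, without descent and in $O(k(\Delta+E/\gamma))$ sweeps, to a state $s'\sim_\psi r$.*

Crossing is the main step. Adding the reserve to $f$ on all labels would make the slack of $f$ positive everywhere, which forces a descent. We instead move it in pieces, using two entries of $f$ that take turns being zero.

**Proposition 6 (Initial reserve).** *Let the rest state $s$ violate WTA, and let $\sigma$ be its smallest positive slack entry. There is a chain of at most $N$ local equivalences, all at value $\mathcal D(s)$, from $s$ to a state $\hat s$ with the following property: $\hat s\sim_\varphi r$ for some inner hub $\varphi$ and some rest state $r$ with $\mathcal D(r)\le\mathcal D(s)-\sigma\Delta^{-N}$.*

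This is a quantitative form of the usual argument that diffusion performs arc consistency (Werner, 2007).

Once the reserve is at $\varphi$, we may replace the ledger by any $r'\sim_\varphi r$ with $\mathcal D(r')\le\mathcal D(s)$. No actual step is needed. The ledger can therefore follow any coordinate path that stays below the actual dual value, *including a path that goes uphill*. Convexity supplies such a path to every lower state.

### 3.4. The steering algorithm

The path in Theorem 1 uses knowledge of the target. To obtain an algorithm, we let the ledger descend a smoothed dual. The smoothing follows Johnson et al. (2007), and the greedy analysis follows Meshi et al. (2012). Tarlow et al. (2011) used simulation in a related way, making max-product imitate augmenting paths on binary submodular models.

For a rest state $r$ and $T>0$, let $\mu_f(x)\propto e^{-r^f(x)/T}$, and define

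$$F_T(r)=\mathcal D(r)+T\sum_f\log\sum_x e^{-r^f(x)/T},\qquad H=\sum_f\log|Val(\mathbf X_f)|.$$

A *transfer* $(\varphi,a,f,f')$ of size $t\ge0$ subtracts $t\,[x_\varphi=a]$ from $\Theta^f$ and adds it to $\Theta^{f'}$, where $f$ and $f'$ are distinct factors linked to $\varphi$. Its *discrepancy* is $\mu_f(x_\varphi=a)-\mu_{f'}(x_\varphi=a)$.

**Algorithm 1** Plateau steering

1. INPUT: a rest state $s$ that violates WTA. Put $\Omega=\sum_f\max s^f$.
2. Obtain a ledger $r_1$ and a reserve $\eta>0$ by Propositions 4 and 6.
3. Put $T_1=\eta/H$. Lower the actual dual value to $F_{T_1}(r_1)$ by Proposition 4.
4. **for** $n=1,2,\dots$ **do**
   - Find a transfer of largest discrepancy $\rho_n$ for $r_n$ at temperature $T_n$.
   - Carry the reserve to its hub by Proposition 5.
   - Apply this transfer to the ledger with size $2T_n\rho_n$, giving $r_{n+1}$.
   - Put $T_{n+1}=\min\{T_n(1+\rho_n^2/(2H)),\ \Omega/(H\sqrt{n+1})\}$.
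   - Lower the actual dual value to $F_{T_{n+1}}(r_{n+1})$ by Proposition 4.

The actual state changes only through (3), with weights given explicitly in the Appendix. Part of each gain pays for a higher temperature. As a result, a tiny initial reserve costs only a logarithmic factor.

Let $R\ge\Omega$ be such that every rest state of value at most $\mathcal D(s)$ can be made optimal by transfers of total size at most $R$. The algorithm does not need to know $R$.

**Theorem 2 (Convergence rate).** *For a $\gamma$-connected decomposition, a finite $R$ exists and Algorithm 1 is well defined. For every $0<\varepsilon\le\Omega$, it attains $\mathcal D\le\mathcal D^*+\varepsilon$ within*

$$O\!\left(hk\Big(\Delta+\frac\Omega\gamma\Big)\,\frac{HR^2}{\varepsilon^2}\,\Big(\frac{HR^2}{\Omega^2}+N\log\Delta+\log\frac\Omega\sigma\Big)\right)$$

*sweeps. For the standard dual with $m$ edges one can take $R=2mk\Omega$, so the bound is*

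$$\mathrm{poly}(m,k)\,\Big(1+\frac\Omega\gamma\Big)\Big(1+\log\frac\Omega\sigma\Big)\Big(\frac\Omega\varepsilon\Big)^2.$$

### 3.5. Other blocks and decompositions

An MPLP block consists of both links of an edge.

**Proposition 7 (MPLP blocks).** *For the standard dual, Theorems 1 and 2 and Corollary 1 also hold for exact steps on MPLP blocks, in any fixed order of the edges.*

Wang & Koller allow subproblems such as trees and cycles to exchange messages on shared MRF nodes and edges. This setting is covered after adding subproblems with zero potential.

**Proposition 8 (Arbitrary subgraph decompositions).** *Let $G$ be connected, with at least three labels per variable, and let the subproblems be subgraphs covering its edges. Make each node and edge of $G$ a hub, linked to the subproblems that contain it. Attach to each hub one further factor, linked to it alone. Give all new subproblems zero potential. The result has the same LP value and is $\gamma$-connected for every $\gamma$.*

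Our runs use the extreme weights $0$ and $1$, but (3) is continuous in the state and the weights. Moving all weights of a finite run slightly into $(0,1)$ changes its final value arbitrarily little. Hence runs obeying the relative interior rule of Werner et al. (2020) can also come arbitrarily close to $\mathcal D^*$.

## 4. Separating Examples

**[Setup]** Properly color the six edges of $K_4$ with colors $1,2,3$, and use the colors as labels. There are no unary potentials. An edge $e$ of color $z(e)$ has

$$\theta_e(a,b)=\begin{cases}0&\text{if }a=z(e)\text{ or }b=z(e),\\-1&\text{otherwise.}\end{cases}$$

The messages $\delta_{ei}(a)=-[a=z(e)]$ give $\mathcal D=-6+4=-2$. Orienting a four-cycle and giving each node the color of its outgoing edge yields an assignment of value $-2$. So $\mathcal D^*=-2$ and the LP is tight. Zero messages satisfy WTA and give $\mathcal D=0$. The standard dual is $\frac12$-connected.

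**[Larger blocks]** A *node-adjacent block* consists of all links at one hub. These are the blocks of TRW-S when it is written on the standard dual (Tourani et al., 2020).

**Proposition 9.** *In this model, suppose that each initial message $\delta_{ei}$ has a strict maximum at $z(e)$. Then every sequence of exact steps on node-adjacent blocks keeps $\mathcal D\ge0$.*

These starts form an open set. By Corollary 1, the smaller link blocks reach $-2$ from almost all of them.

**[Scalar weights]** Now append a bit $v_i$ to each label, and let $\theta_e$ ignore the bits. In the initial split, add $[v_1=0]$ to one edge at node 1 and subtract it from another. This is a rest state that violates WTA, and still $\mathcal D^*=-2$.

**Proposition 10.** *From this state, every run of STC, with arbitrary subproblem trees and arbitrary scalar allocation weights, keeps $\mathcal D\ge0$.*

Label-wise weights reach $-2$ by Theorem 1. Thus a free choice of trees cannot replace access to the whole plateau.

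## 5. Conclusion

Of the two choices identified by Wang & Koller, the plateau choice alone suffices to solve the LP relaxation. With the blocks of MSD or MPLP, a suboptimal rest state is a true trap only if it already satisfies WTA.

Algorithm 1 keeps a ledger, works at one hub at a time and has a large polynomial overhead. We do not claim that it is faster than running a smoothing method directly. It remains open whether a parallel rule without memory can achieve the same guarantee.

## Appendix: Proofs

We write $\mathbf 1_a$ for the indicator of label $a$. For a vector $P$, put $P|_z=P(z)\mathbf 1_z$ and $P|_{\ne z}=P-P|_z$.

We use the following observation throughout. Start from a rest state, and add to the slack of each factor linked to $\varphi$ a function of $x_\varphi$, where these functions sum to a constant $\kappa$. If every result is nonnegative and has a zero, we obtain a rest state whose value is larger by $\kappa$. Indeed, up to additive constants this is a change of messages, and (2) gives the value.

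### A.1. Propositions 1–3

**Proposition 1.** Take a subproblem $c$ in the tree and $x^c\in OPT(c)$. By WTA, $x^c$ extends to a family of assignments, one from each $OPT$ set in the tree, that agree along the tree edges. The sum of the potentials on this family is independent of the block's messages, and it currently equals the sum of the maxima. So no decrease is possible, and after an exact step every member of the family is still a maximizer. The same $OPT$ sets therefore witness WTA. ∎

**Proposition 2.** A change of $\delta_{f\varphi}$ alters $s^f$ by a function of $x_\varphi$. The new state is thus determined by the new content $m'$ and the new hub slack $u$. If $\mathcal D$ decreases by $g'$, then (2) gives $m'+u=M-g'$. Nonnegativity forces $g'\le g$.

Conversely, let $m'+u=M-g$ with $m',u\ge0$. Both vanish at a zero of $M-g$, and adding $u-s^\varphi$ to the message realizes them. These splits are exactly those in (3). ∎

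**Proposition 3.** The nodes of degree at least two induce a connected subgraph. If two of them are adjacent, each has another edge not incident to the other, since $G$ is simple.

Messages do not change the absolute value of the alternating sum in the statement. For each edge, some alternating sum of four nonnegative slack entries therefore has absolute value at least $2\gamma$. One of these entries is at least $\gamma$. Non-separability gives $\gamma>0$. ∎

### A.2. Shipments

A step with $\lambda\equiv0$ at an empty hub changes nothing. We call it *idle*. All steps not mentioned below are idle.

Fix an inner hub. List its factors $f_1,\dots,f_d$ in sweep order, with contents $m_1,\dots,m_d$. In a rest state, to *ship $t$ of label $a$ from $f_p$ to $f_q$* means to subtract $t\mathbf 1_a$ from the slack of $f_p$ and add it to that of $f_q$. This is a projection followed by an extension, in the language of soft arc consistency (Cooper et al., 2010). Shipments of amount zero are omitted.

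We call a shipment *legal* if:

- $0<t\le m_p(a)$, and
- each of $m_{p+1},\dots,m_q$, indexed cyclically, has a zero at some label other than $a$.

A legal shipment can be carried out in two sweeps without descent. At $f_p$, use $\lambda=(t/m_p(a))\mathbf 1_a$, which puts $t\mathbf 1_a$ in the hub. At each intermediate factor $f_j$ we have $M=m_j+t\mathbf 1_a$ and $g=0$, and the weights $\lambda=(t/M(a))\mathbf 1_a$ change nothing. At $f_q$ again $g=0$, and $\lambda\equiv0$ empties the hub into $f_q$.

### A.3. Proposition 4

Within a class of $\sim_\varphi$, a state is determined by its contents at $\varphi$. Let the target contents be $m'_1,\dots,m'_d$, and put $V=V_\varphi$ and $g=\mathcal D(s)-\mathcal D(s')$. By (2), $\sum_p m'_p=V-g$. In particular $V\ge g$ on every label.

Call the state *sorted by $\pi$* if $\pi$ is a non-constant map from labels to $\{1,\dots,d\}$ and the whole total of each label $a$ lies in $f_{\pi(a)}$. Since $\pi$ is non-constant, every content then has a zero.

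*Step 1: sort.* Let $z$ be a zero of $m_d$. For $p=d-1,\dots,1$, ship all content of $f_p$ on labels other than $z$ to $f_d$. If $p<d-1$, also ship its content on $z$ to $f_{d-1}$.

These shipments are legal. The factor $f_d$ keeps its zero at $z$. Once treated, $f_{d-1}$ holds only $z$, so it has at least two zeros. All other factors on the way have zero content. We end with $m_{d-1}=V|_z$ and $m_d=V|_{\ne z}$.

*Step 2: descend, if $g>0$.* At $f_{d-1}$, put $g\mathbf 1_z$ in the hub. At $f_d$ we then have $M=V|_{\ne z}+g\mathbf 1_z$, whose minimum is $g$. Taking $\lambda\equiv0$ gives a sorted rest state with total $V-g$.

*Step 3: pass to any other sorting.* Call two pairs $(a,p)$ and $(b,q)$ *compatible* if $a\ne b$ and $p\ne q$. An *anchor* consists of two compatible pairs of the form $(a,\pi(a))$ and $(b,\pi(b))$. While it is in place, every content vanishes at $a$ or at $b$. Any third label can then be legally moved to any factor.

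Suppose $\{C,C'\}$ is an anchor and $C''$ is compatible with $C'$. We can make $\{C',C''\}$ an anchor with at most two shipments. If $C''$ and $C$ have different labels, move the label of $C''$ directly. Otherwise, first move a third label to the factor of $C$. It forms an anchor with $C'$, which frees the label of $C''$.

The compatibility graph has diameter at most three. For distinct labels $a,b,c$ and $p\ne q$, it contains the paths

$$(a,p),(c,q),(b,p)\qquad\text{and}\qquad(a,p),(b,q),(c,p),(a,q).$$

So $O(1)$ shipments install an anchor of the desired sorting, and at most $k-2$ more place the remaining labels.

*Step 4: distribute.* Let $z'$ be a zero of $m'_1$. By Step 3, put $z'$ in $f_2$ and all other labels in $f_1$. For $q=d,\dots,3$, ship $m'_q(a)$ of each label $a$ to $f_q$. The factors passed have zero content or hold only $z'$. Now $f_2$ holds exactly $m'_2|_{z'}$. Finish by shipping $m'_2(a)$ from $f_1$ to $f_2$ for each $a\ne z'$.

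In each of these shipments the receiver's content is at most its target $m'_q$. It therefore vanishes at a zero of $m'_q$, which differs from any label shipped to it in positive amount. So all the shipments are legal.

The four steps use $O(kd)$ sweeps. ∎

### A.4. Proposition 5

Let $A$ be a factor linked to $\varphi$ but not to $\psi$, and let $B$ be linked to $\psi$ but not to $\varphi$.

*Notation.* Starting from $r$, subtract from each factor linked to $\varphi$ its content there. Call the resulting arrays $\bar r$, and let $U\ge0$ be the sum of the subtracted vectors. Do the same to $\bar r$ at $\psi$, obtaining $r^\circ$ and $U'\ge0$.

The arrays $r^\circ$ are nonnegative, and the second subtraction destroys no zeros. Hence all their contents at both $\varphi$ and $\psi$ vanish identically. The table

$$S(a,b)=\min\{(r^\circ)^f(x):x_\varphi=a,\ x_\psi=b\}$$

thus has a zero in every row and every column. Since $(r^\circ)^f$ is the slack of $f$ for some messages, Definition 2 gives an entry $S(a_0,b_0)\ge\gamma$. Choose $a_1,b_1$ with

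$$S(a_0,b_1)=S(a_1,b_0)=0.$$

Then $a_1\ne a_0$ and $b_1\ne b_0$. Also choose labels $z\notin\{a_0,a_1\}$ of $\varphi$ and $w\notin\{b_0,b_1\}$ of $\psi$.

Let $[P;z]_\varphi$ denote adding $P|_z$ to $f$ and $P|_{\ne z}$ to $A$. Let $[Q;w]_\psi$ denote adding $Q|_w$ to $f$ and $Q|_{\ne w}$ to $B$. For $0\le e\le E$, put

$$Y(e)=r^\circ+[U+E-e;\,z]_\varphi+[U'+e;\,w]_\psi.$$

In $Y(e)$, factor $A$ has a zero with label $z$, and $B$ has one with label $w$. The table of $f$ vanishes at $(a_0,b_1)$ and $(a_1,b_0)$.

*Entering.* The arrays $\bar r+[U+E;z]_\varphi$ each have a zero, because $\bar r$ has zero content at $\varphi$. So

$$s\ \sim_\varphi\ \bar r+[U+E;z]_\varphi\ \sim_\psi\ Y(0)$$

are rest states of equal value. Proposition 4 steers $s$ to $Y(0)$.

*Moving the reserve.* For $0<t\le\min\{\gamma,E-e\}$, perform the following from $Y(e)$. Initially $A$ holds at least $t$ of every label other than $z$, and row $z$ of $f$ is at least $t$.

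1. Ship $t$ of each label $a\notin\{a_0,z\}$ from $A$ to $f$. The zero at $(a_0,b_1)$ makes this legal. Every row of $f$ except $a_0$ is now at least $t$.
2. Ship $t$ of $b_0$ from $f$ to $B$. Column $b_0$ is at least $t$ because $S(a_0,b_0)\ge\gamma$. Afterwards the entry $(a_1,b_0)$ is zero again.
3. Ship $t$ of $a_0$ from $A$ to $f$. The zero at $(a_1,b_0)$ makes this legal.
4. Ship $t$ of each label $b\notin\{b_0,w\}$ from $f$ to $B$. Each such column is now at least $t$.

Throughout, $B$ keeps its zero at $w$, and every factor passed on the way has zero content at the hub in use. So all these shipments are legal. The net change to $f$ is

$$t[x_\varphi\ne z]-t[x_\psi\ne w]=-t[x_\varphi=z]+t[x_\psi=w],$$

and the new state is $Y(e+t)$. At most $\lceil E/\gamma\rceil$ repetitions, each of $O(k)$ sweeps, reach $Y(E)$.

*Leaving.* Fix a zero of $r^f$, and choose a label $w'$ of $\psi$ different from its $\psi$-label. Consider

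$$Y'=r^\circ+[U;z]_\varphi+[U'+E;w']_\psi,\qquad s'=r^\circ+(r-\bar r)+[U'+E;w']_\psi.$$

In $Y'$, at least one of the entries $(a_0,b_1)$ and $(a_1,b_0)$ of $f$ lies outside column $w'$ and is still zero. For $s'$, note that $0\le r^\circ+(r-\bar r)\le r$. So $f$ keeps the chosen zero of $r^f$, and the factors other than $f$ and $B$ keep their zeros from $r$. In both families $B$ has a zero with label $w'$, since it is not linked to $\varphi$.

Hence $Y(E)\sim_\psi Y'\sim_\varphi s'$ are rest states of equal value, and Proposition 4 steers $Y(E)$ to $s'$. Finally, $s'-r=r^\circ-\bar r+[U'+E;w']_\psi$ consists of functions of $x_\psi$ on factors linked to $\psi$. Thus $s'\sim_\psi r$. ∎

### A.5. Proposition 6

A state with all slacks zero satisfies WTA, so $\sigma$ exists. As long as every inner hub has $\min V_\varphi=0$, look for a link at an inner hub and a label with

$$m_{f\varphi}(a)=0<V_\varphi(a).$$

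Replace all $d$ contents at that hub by $V_\varphi/d$. This gives a locally equivalent state of the same value.

Entries whose label $b$ has $V_\varphi(b)=0$ do not change. The other entries of these factors become at least $V_\varphi(b)/d$. So the zero sets only shrink, and the smallest positive entry falls by a factor of at most $\Delta$. The number of triples with $m_{f\varphi}(a)=0$ strictly decreases, so there are at most $N$ repetitions.

If no such link and label existed, all contents at each hub would have the same zero set. The current zero sets of the factors would then witness WTA for $s$, a contradiction. So the process ends in a state $\hat s$ with $\eta=\min V_\varphi>0$ at some inner hub, and $\eta\ge\sigma\Delta^{-N}$. Let $r\sim_\varphi\hat s$ be any sorted state with total $V_\varphi-\eta$. ∎

### A.6. Theorem 1 and Corollary 1

Put $\ell=\mathcal D(s)$.

*Claim. For every rest state $r'$ with $\mathcal D(r')<\ell$ and every inner hub $\psi$, we can steer $s$ without descent to a state $\sim_\psi r'$.*

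By Propositions 4 and 6, we first reach a state $\sim_\varphi r$ with $\mathcal D(r)<\ell$. Represent $r$ and $r'$ by messages for which all hub potentials are zero. The difference of these messages sums to zero at each hub and label, so it is a finite sum of transfers. Let $L$ be their total size. A transfer of size $t$ lowers one maximum by at most $t$ and raises another by at most $t$, so it changes $\mathcal D$ by at most $t$.

Choose $n$ with $L/n\le\ell-\max\{\mathcal D(r),\mathcal D(r')\}$. Apply the transfers in $n$ rounds, each at $1/n$ of full size. At the end of each round the messages lie on the segment between those of $r$ and $r'$. By convexity and the choice of $n$, every state on this path has value at most $\ell$.

Consecutive states on the path are locally equivalent. Before each transfer, use Proposition 5 to carry the reserve to its hub. The actual state is then locally equivalent to the next state on the path as well. At the end, carry the reserve to $\psi$. This proves the claim.

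If $\mathcal D(s')<\ell$, apply the claim with $r'=s'$ and finish by Proposition 4. This uses one descent.

If $\mathcal D(s')=\ell$ and $s'$ violates WTA, apply Proposition 6 to $s'$. It gives a chain from $s'$ to some $\hat s'\sim_\psi r'$ with $\mathcal D(r')<\ell$. The claim reaches a state of value $\ell$ that is $\sim_\psi r'$, and hence $\sim_\psi\hat s'$. Proposition 4 leads to $\hat s'$ and then backwards along the chain to $s'$.

Conversely, exact steps never increase $\mathcal D$. If a run from $s$ to $s'$ keeps $\mathcal D$ constant, the reverse of each step is also an exact step. By Proposition 1, WTA for $s'$ would then imply WTA for $s$. ∎

**Corollary 1.** Perform one sweep with $\lambda\equiv0$. This absorbs each hub into its first factor and gives a rest state. Take two assignments of a factor that differ on a linked inner hub. The difference of their new potentials is a non-constant affine function of the initial messages. So, outside finitely many hyperplanes, all maximizers of each factor agree on each of its inner hubs.

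If this rest state violates WTA, then either it is optimal or Theorem 1 steers it to an optimal state. If it satisfies WTA, choose one maximizer per factor. These agree on every hub, so the sum of their potentials, together with the hub potentials at the agreed labels, is independent of the messages. That sum is a lower bound on $\mathcal D^*$ and equals the current value. ∎

### A.7. Theorem 2

*The radius.* By (2), $\mathcal D(s)-\min\Theta\le\Omega$. So every state of value at most $\mathcal D(s)$ has all slacks in $[0,\Omega]$, and both $\eta$ and $\mathcal D(s)-\mathcal D^*$ are at most $\Omega$. The linear map from signed sums of transfers to changes of factor potentials, modulo constants, has a bounded right inverse on its image. Hence a finite $R$ exists.

For the standard dual, let $u_{fi}$ be the message differences between two such rest states. Normalize them to vanish at a fixed label of each node. This does not affect the slacks, and $\sum_f u_{fi}=0$ holds. On an edge $f=ij$, the slack difference is $-u_{fi}-u_{fj}$ plus a constant, and it lies in $[-\Omega,\Omega]$. Thus $|u_{fi}(a)|\le2\Omega$. Transfers of total size $\frac12\sum|u_{fi}(a)|\le2mk\Omega$ therefore suffice.

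*One round.* With zero hub potentials, $F_T=\sum_fT\log\sum_x e^{\Theta^f(x)/T}$. This function is convex in the messages and satisfies

$$\mathcal D\le F_T\le\mathcal D+TH,\qquad 0\le\partial F_T/\partial T\le H,$$

because the derivative in $T$ is the sum of the entropies of the $\mu_f$.

Along a transfer of discrepancy $\rho$, the initial derivative of $F_T$ is $-\rho$. The second derivative is a sum of two Bernoulli variances divided by $T$, so it is at most $1/(2T)$. Size $2T\rho$ therefore decreases $F_T$ by at least $T\rho^2$. The change of temperature adds back at most $T\rho^2/2$. Writing $\ell_n=F_{T_n}(r_n)$, we obtain

$$\ell_1\le\mathcal D(s),\qquad \mathcal D(r_{n+1})\le\ell_{n+1}\le\ell_n-T_n\rho_n^2/2. \tag{4}$$

By induction, round $n$ starts with an actual state of value $\ell_n$ that is locally equivalent to $r_n$. Its reserve lies in $[0,\Omega]$, and at most $h$ crossings bring it to the chosen hub. By (4), the class of $r_{n+1}$ at that hub contains a sorted state of value $\ell_{n+1}$, and Proposition 4 reaches it. So the algorithm is well defined, and each round takes $O(hk(\Delta+\Omega/\gamma))$ sweeps.

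*The number of rounds.* Put $G_n=\ell_n-\mathcal D^*$ and $\tau_n=\Omega/(H\sqrt n)$, so that $T_n\le\tau_n$. Convexity along transfers from $r_n$ to an optimum gives

$$\rho_nR\ge G_n-T_nH.$$

Let $n_0=\lceil4\Omega^2/\varepsilon^2\rceil$. For $n\ge n_0$ we have $T_nH\le\varepsilon/2$. As long as $G_n>\varepsilon$, it follows that

$$\rho_n\ge G_n/(2R)>\varepsilon/(2R). \tag{5}$$

The temperature is non-decreasing until it first equals $\tau_n$, and it equals $\tau_n$ from then on. Before that time, (5) makes it grow by a factor of at least $1+\varepsilon^2/(8HR^2)$ per round. Since $\tau_1/T_1=\Omega/\eta$, either the gap is at most $\varepsilon$ or the cap is reached by round

$$n_1=n_0+\big\lceil16HR^2\varepsilon^{-2}\log(\Omega/\eta)\big\rceil.$$

Suppose $G_n>\varepsilon$ for some $n\ge2n_1$. For $n_1\le j<n$, inequalities (4) and (5) give $G_{j+1}\le G_j-\tau_jG_j^2/(8R^2)$. Hence $1/G_{j+1}\ge1/G_j+\tau_j/(8R^2)$. Summing,

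$$\frac1\varepsilon>\frac1{G_n}\ge\frac n2\cdot\frac{\tau_n}{8R^2}=\frac{\Omega\sqrt n}{16HR^2}.$$

Thus $G_n\le\varepsilon$ once $n\ge\max\{2n_1,\,(16HR^2/(\Omega\varepsilon))^2\}$.

Proposition 6 gives $\log(\Omega/\eta)\le N\log\Delta+\log(\Omega/\sigma)$. Multiplying by the cost of a round, and adding the $O(Nk\Delta)$ initial sweeps, gives the stated bound. For the standard dual, $H\le2m\log k$, $N\le2mk$ and $h,\Delta\le m+1$. ∎

### A.8. Propositions 7–10

**Proposition 7.** Order the links so that the two links of each edge are consecutive. In every run above, when an edge is visited, either both hubs end empty or one of the two steps is idle. After a link step, the content and the hub slack share a zero. So in both cases the edge has a zero whose two labels are zeros of the respective hubs. The sum of the three potentials at this assignment does not depend on the block's messages, so the two steps together minimize $\mathcal D$ over the MPLP block. The converse in Theorem 1 uses only Proposition 1, which covers these blocks. ∎

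**Proposition 8.** The reparametrizations of the original decomposition are those in which all new subproblems have zero potential. Absorbing a new subproblem into an original one that contains it cannot increase $\mathcal D$. So the optimum is unchanged.

Let a subproblem $f$ contain the edge $e=ij$, and consider $(i,f,e)$. The added factors give condition 1 of Definition 2. A label of $i$ and a label of $e$ that disagree on $x_i$ give an infinite entry, so condition 2 holds for every $\gamma$. These passages connect all hubs because $G$ is connected. ∎

**Proposition 9.** We maintain the invariant that each $\delta_{ei}$ attains its maximum at $z(e)$. For $e=ij$ and any $a$, the label $z(e)$ maximizes both $\theta_e(a,\cdot)$ and $\delta_{ej}$. So the max-marginal of $\Theta^e$ on $i$ is $\delta_{ei}+\max\delta_{ej}$, whatever $\delta_{ei}$ is. Up to a constant, the objective of the block at $i$ is therefore

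$$J_i=\sum_{e\ni i}\max_a\delta_{ei}(a)-\min_a\sum_{e\ni i}\delta_{ei}(a).$$

We have $J_i\ge0$, with equality exactly when all three messages are constant. An exact step makes them constant, which preserves the invariant. Under the invariant, $\mathcal D=\sum_iJ_i\ge0$. ∎

**Proposition 10.** Each initial potential is a function of the colors plus a function of the bits. A max-marginal of such a sum is the sum of the two max-marginals. Every operation of STC moves a scalar multiple of a max-marginal between subproblems. It therefore preserves this form and acts on the two parts separately.

The color part undergoes a run of STC from zero messages, a WTA state of value $0$. Each STC calibration is an exact step on its tree (Wang & Koller, 2013, Propositions 1 and 6). By our Proposition 1, this part keeps the value $0$. The bit part is a reparametrization of the zero function, so its value is at least $0$. The dual value is the sum of the two. ∎
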